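\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{RC}{R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Exponential Families of Proper Partition Structures:\\
A Classification That Singles Out the Ewens Sampling Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ewens sampling formula is consistent under subsampling and is an exponential family at every sample size. We determine all models with these two properties among proper partition structures, that is, partitions obtained by sampling from a random discrete distribution. The family may be curved, and its statistics, base measure and natural parameters may change arbitrarily with the sample size. When the populations have infinitely many species, the sample distributions lie in exponential families of bounded dimension if and only if all but finitely many members of the model are Ewens distributions. When finitely many species are allowed, the only further freedom is to reweight populations with a bounded number of species. As a consequence, a smooth model of proper populations with infinitely many species attains the Cram\'er--Rao bound for its full parameter, on a set of sample sizes of positive upper density, only if it is the Ewens model.
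\end{abstract}

{\bf Keywords:} Cram\'er--Rao Bound, Ewens Distribution, Exponential Family, Partition Structure.

\section{Introduction}

The sampling formula of Ewens (1972) describes how $n$ individuals are divided into species. It arose in genetics, and it is also the law of the ties in a sample from a Dirichlet process (Antoniak, 1974). Let
$$\Lambda_{n,k}=\{\lambda=(\lambda_1,\ldots,\lambda_k)\in\mathbb Z_{>0}^k:\ |\lambda|=\lambda_1+\cdots+\lambda_k=n\},\qquad \Lambda_n=\bigcup_k\Lambda_{n,k}.$$
Under the formula, a given partition of the individuals with block sizes $\lambda\in\Lambda_{n,k}$ has probability
\begin{align}
p_\theta(\lambda)=\frac{\theta^k}{\theta^{[n]}}\prod_{i=1}^k(\lambda_i-1)!,\qquad \theta^{[n]}=\theta(\theta+1)\cdots(\theta+n-1),\quad \theta>0.\label{ewens}
\end{align}
We write $K_n$ for the number of species in the sample.

Inference under \eqref{ewens} rests on two properties. The formula is a partition structure (Kingman, 1978), so a subsample follows the same model as the population. It is also an exponential family in $K_n$, so $K_n$ attains the Cram\'er--Rao bound and is the uniformly minimum variance unbiased estimator (UMVUE) of its mean. Hirose and Mano (2021) use both properties to construct higher-order asymptotic UMVUEs of $R_i$, the expected number of species with $i$ members in a population of size $N$. They point out that the exponential form is what keeps their expansions manageable.

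One parameter is often too few for data. It is therefore natural to look for a richer model with both properties, for example one that includes the number of singletons or the homozygosity as a second statistic. The usual extensions, such as the formula of Pitman (1995), keep the first property and lose the second. An exponential tilting of \eqref{ewens} keeps the second and in general loses the first. The question of this paper is whether the loss can be avoided.

Several characterizations bear on this question. Kerov (2006) and Gnedin and Pitman (2006) classified the partition structures that have a product form over blocks, which are called Gibbs partitions. The probability of a new species depends only on $n$ in the Ewens case, and only on $(n,K_n)$ in the Gibbs case, and these properties are characteristic; see De Blasi et al.\ (2015) and Bacallado et al.\ (2017). Nacu (2006) proved that independence of the increments of $K_n$ characterizes \eqref{ewens}, and Albuquerque et al.\ (2026) studied the sufficiency of $K_n$ for $\Lambda$-coalescents. These works specify the statistic or the form of the probabilities in advance. For general statistics, Shalizi and Rinaldo (2013) showed that a sampling-consistent exponential family has independent increments, provided that one natural parameter, ranging over an open set, serves for all sample sizes. Their criterion does not identify the models that satisfy it, and it does not cover curved families or natural parameters that change nonlinearly with $n$. The last possibility is a real one for exchangeable data, as the normal model with a common random effect shows.

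We answer the question for proper partition structures, with no assumption on the statistics or the parameterization. First, if the populations have infinitely many species, a model that lies in exponential families of bounded dimension consists of Ewens distributions and finitely many other members. It is enough that the dimension be bounded on a set of sample sizes of positive upper density. Second, we give the complete classification when finitely many species are allowed. Third, we deduce that, among smooth models with infinitely many species, exact efficiency on such a set of sample sizes is possible only for the Ewens model and only for affine functions of $K_n$.

The proof has two main steps. In an exponential family, sampling consistency is a system of linear equations among exponentials. A finiteness theorem for such equations shows that certain likelihood ratios take boundedly many values. We then use the M\"untz--Sz\'asz theorem to show that, for these ratios, boundedly many values means a single value.

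Section 2 defines the exponential order of a model and states the lemmas behind these two steps. Section 3 gives the classification and its consequence for efficient estimation. Section 4 applies the results to super-population models in disclosure control, including tables with labelled cells. Section 5 concludes. The regularity conditions and all proofs are collected in the appendices.

\section{Exponential Order of a Sampling Model}

Let $X_1,X_2,\ldots\geq0$ be random species frequencies with $\sum_jX_j=1$, and let $M\leq\infty$ be the number of positive ones. Given the frequencies, individuals are drawn independently. The resulting \emph{proper partition structure} is the symmetric function
\begin{align}
p(\lambda)=E\sum_{j_1,\ldots,j_k\ \mathrm{distinct}}X_{j_1}^{\lambda_1}\cdots X_{j_k}^{\lambda_k}.\label{eppf}
\end{align}
With $e_i$ the $i$th unit vector, sampling consistency is the addition rule
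\begin{align}
p(\lambda)=\sum_{i=1}^kp(\lambda+e_i)+p(\lambda,1).\label{add}
\end{align}
We have $K_n\uparrow M$ almost surely. Also, $p(\lambda)>0$ if and only if $k\leq\bar M$, where $\bar M$ is the essential supremum of $M$.

A \emph{model} $\cP$ is any set of proper partition structures with a common $\bar M$. This is regularity condition R1 in Appendix A; a common support is necessary for an exponential family. We discard compositions with more than $\bar M$ parts. The \emph{order} $d_n$ of the model is the least $d$ for which
\begin{align}
p(\lambda)=h_n(\lambda)\exp\Big\{\sum_{j=1}^d\xi_{n,j}(p)T_{n,j}(\lambda)-\psi_n(p)\Big\},\qquad p\in\cP,\ \lambda\in\Lambda_n,\label{order}
\end{align}
with some functions $h_n>0$, $T_{n,j}$, $\xi_{n,j}$ and $\psi_n$. Equivalently, $d_n+1$ is the dimension of the space of functions on $\Lambda_n$ spanned by $1$ and all $\log(p'/p)$ with $p,p'\in\cP$.

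The Ewens model has $d_n=1$ for $n\geq2$. The order should not be confused with the dimension of a sufficient statistic. In Pitman's model with a known index $\alpha\in(0,1)$, the scalar $K_n$ is sufficient. However, the log-likelihood contains $\sum_{i=1}^{n-1}1\{K_n>i\}\log(\theta+i\alpha)$, and so $d_n=n-1$.

Call a set $A$ of positive integers \emph{large} if $\sum_{n\in A}1/n=\infty$, and \emph{small} otherwise. A finite union of small sets is small. A \emph{moment sequence} on $\{n\geq n_0\}$ has the form $\int x^{n-n_0}\mu(dx)$, where $\mu$ is a nonzero finite positive measure on $(0,1]$. A \emph{moment ratio} is a quotient of two moment sequences. By \eqref{eppf}, $p(\lambda)$ is a moment sequence in each $\lambda_i\geq1$ when the other parts are fixed.

\begin{lem}\label{muntz}
(i) Two moment ratios that agree on a large set agree wherever both are defined. We then call them equivalent.

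(ii) Suppose that, at each $n$ in a large set, the members of a collection of moment ratios that are defined at $n$ take at most $C$ values. Then the collection has at most $C$ equivalence classes.
\end{lem}

\begin{lem}\label{rigid}
Let $f:\mathbb Z_{>0}^k\to(0,\infty)$ be a moment ratio in each variable. If $f$ takes at most $C$ values on $\Lambda_{n,k}$ for each $n$ in a large set, then $f$ is constant on $\Lambda_{n,k}$ for every $n$.
\end{lem}

\noindent The proofs are in Appendices C.1 and C.2. The next lemma, proved in Appendix C.3, is the source of the bound $C$. Its constants do not depend on the number of equations.

\begin{lem}\label{select}
For positive integers $m$ and $D$ there are constants $H$ and $C$ with the following property. Consider any collection of equations in $z\in\R^D$ of the form
\begin{align}
\sum_i c_ie^{\langle\tau_i,z\rangle}=1,\qquad c_i>0,\ \tau_i\in\R^D,\label{expeq}
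\end{align}
each having at most $m$ terms. Any list of $H+1$ common solutions has two entries $z,z'$ such that $\langle\tau,z'-z\rangle$ takes at most $C$ values as $\tau$ ranges over all exponents in the collection.
\end{lem}

\section{Classification of Models of Bounded Order}

\subsection{Populations with infinitely many species}

The upper density of a set $A$ of positive integers is $\limsup_n\#(A\cap[1,n])/n$. The following is the main result.

\begin{thm}\label{main}
Let $\cP$ be a set of proper partition structures, each with $M=\infty$ almost surely. The following are equivalent:
\begin{itemize}
\item[(i)] $\sup_nd_n<\infty$;
\item[(ii)] $d_n$ is bounded on a set of positive upper density;
\item[(iii)] all but finitely many members of $\cP$ are Ewens distributions \eqref{ewens}.
\end{itemize}
\end{thm}

\noindent The proof is in Appendix B.1. The finitely many exceptions are unavoidable, because adding one member to a model raises its order by at most one. They disappear when the parameter varies continuously.

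\begin{coro}\label{connected}
Let $\{p^\vartheta:\vartheta\in\Theta\}$ be proper partition structures with $M=\infty$ almost surely, not all equal. Suppose that $\Theta$ is connected and that each $p^\vartheta(\lambda)$ is continuous in $\vartheta$. Then either every member is an Ewens distribution, or $\{n:d_n\leq d\}$ has density zero for every $d$.
\end{coro}

\subsection{Populations with an arbitrary number of species}

Two further kinds of model appear when $M$ may be finite. An \emph{inflated Ewens} distribution is
$$p(\lambda)=(1-\varepsilon)p_\theta(\lambda)+\varepsilon1\{k=1\},\qquad\theta>0,\ 0\leq\varepsilon<1.$$
Here the population consists of a single species with probability $\varepsilon$. These distributions form an exponential family in $(K_n,1\{K_n=1\})$. A model is \emph{truncated} if there is a fixed $k_0$ such that, for all members $p,p'$, the value of $p'/p$ at $\lambda\in\Lambda_{n,k}$ depends only on $n$ and $\min(k,k_0)$. A model with one member is truncated.

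\begin{thm}\label{general}
Let $\cP$ be a set of proper partition structures with a common support. The following are equivalent:
\begin{itemize}
\item[(i)] $\sup_nd_n<\infty$;
\item[(ii)] $d_n$ is bounded on a set of positive upper density;
\item[(iii)] $\cP$ is the union of a possibly empty set of inflated Ewens distributions and finitely many truncated models.
\end{itemize}
In a truncated model, the conditional partition structure given $\min(M,k_0)=j$ is the same for all members that give this event positive probability.
\end{thm}

\noindent Thus the parameter of a truncated model only changes the weights of finitely many fixed components. The proof is in Appendix B.1. It identifies the Ewens distributions through the following characterization, proved in Appendix B.2. Write
$$q(\lambda)=p(\lambda,1)/p(\lambda)$$
for the probability that the next individual belongs to a new species.

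\begin{thm}\label{finiteq}
Let $p$ be a proper partition structure with $\bar M=\infty$. If there is a constant $C$ such that $q$ takes at most $C$ values on $\Lambda_n$ for each $n$ in a large set, then $p$ is an inflated Ewens distribution.
\end{thm}

\noindent The case of one value at every $n$ is the classical characterization recalled in Section 1. In Theorem \ref{finiteq}, nothing is assumed about which samples share a value.

\subsection{Exactly efficient estimation}

Let $\Theta\subset\R^r$ be open and connected, and let each $p^\vartheta(\lambda)$ be continuously differentiable in $\vartheta$. Let $I_n(\vartheta)$ be the Fisher information of a sample of size $n$. Consider an $\R^r$-valued statistic $T$ with mean $\eta(\vartheta)$ and Jacobian matrix $\dot\eta(\vartheta)$. We call $T$ \emph{efficient} if, for all $\vartheta$, the matrices $I_n$ and $\dot\eta$ are nonsingular and
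$$\operatorname{Cov}(T)=\dot\eta\,I_n^{-1}\dot\eta^\top.$$
The estimand $\eta$ may be chosen freely for each $n$. In the Ewens model, $K_n$ is efficient for every $n\geq2$.

\begin{coro}\label{efficient}
In this setting, let every $p^\vartheta$ be proper with $M=\infty$ almost surely. Suppose that an efficient statistic exists for a set of sample sizes of positive upper density. Then $r=1$, every $p^\vartheta$ is an Ewens distribution, and every efficient statistic is an affine function of $K_n$.
\end{coro}

\noindent The corollaries are proved in Appendix B.3. We add two remarks.

\begin{remark}
The condition $M=\infty$ cannot be dropped from Theorem \ref{main}. The mixtures of any fixed structure with the single-species population form a truncated model with $k_0=2$, and hence have order at most one.
\end{remark}

\begin{remark}
No relation is assumed between the representations \eqref{order} for different $n$. In particular, the statistics need not be sums over species or satisfy any growth condition. It is a conclusion of Corollary \ref{connected} that one statistic, $K_n$, and one natural parameter, $\log\theta$, serve for all $n$.
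\end{remark}

\section{Application to disclosure control: choice of a super-population model}

In disclosure control the species are the cells of a table. If $S_i$ is the number of cells containing $i$ members of a population of size $N$, then $S_1$ counts the population uniques, and the risk is assessed through $R_i=E[S_i]$. Super-population models are the usual tool for this purpose (Bethlehem et al., 1990; Hoshino, 2001). Under \eqref{ewens},
\begin{align}
R_i=\frac{\theta}{i}\prod_{j=1}^i\frac{N-j+1}{\theta+N-j}.\label{Ri}
\end{align}
The estimators of Hirose and Mano (2021) are unbiased and efficient for \eqref{Ri} in an asymptotic sense. One might hope to make both properties exact by choosing another model. The next result rules this out for almost all sample sizes.

\begin{coro}\label{risk}
Consider a one-parameter model as in Section 3.3 whose members are proper with $M=\infty$ almost surely. The sample sizes $n$ at which some $R_i$, for some $N\geq n$, is the mean of an efficient statistic form a set of density zero.
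\end{coro}

Another option is to keep the labels of a fixed number $J\geq2$ of cells. Let $X=(X_1,\ldots,X_J)$ be random cell probabilities, all positive almost surely. A sequence of observations with counts $\lambda\in\mathbb Z_{\geq0}^J$ has probability $p(\lambda)=E[X^\lambda]$, where $X^\lambda=\prod_iX_i^{\lambda_i}$. The order $d_n$ of a set of laws of $X$ is defined by \eqref{order} on $\{|\lambda|=n\}$. Say that $X'$ is a \emph{rescaling} of $X$ if it has the law of $(u_1X_1,\ldots,u_JX_J)$ for positive constants $u_i$ with $\sum_iu_iX_i=1$ almost surely.

\begin{thm}\label{labelled}
A set of laws on the open simplex has $\sup_nd_n<\infty$ if and only if it is a finite union of sets whose members are rescalings of one another. In particular, if every member has a covariance matrix of rank $J-1$, then the order is bounded only when the set is finite.
\end{thm}

\noindent The proof is in Appendix B.4. The multinomial model, in which $X$ is nonrandom, is a single rescaling class. The Dirichlet--multinomial model has unbounded order, and the theorem shows that this is true of every infinite model on the open simplex that is overdispersed in all directions.

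\section{Conclusion and Discussion}

We have classified the sets of proper partition structures that lie in exponential families of bounded dimension. With infinitely many species, the Ewens model and its submodels are the only nonconstant continuously parameterized examples on a connected parameter space. A richer model of this kind must have unbounded order, and it cannot be exactly efficient except at a set of sample sizes of density zero.

Two questions remain open. First, we have not treated improper partition structures, in which $\sum_jX_j<1$ with positive probability. The measures in the moment sequences then have an atom at zero, and Lemma \ref{muntz} no longer reaches blocks of size one. Second, our argument gives no rate for the growth of $d_n$. It would be interesting to know whether linear growth, as in Pitman's model, is the slowest possible for a smooth non-Ewens model with infinitely many species.

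\appendix
\def\thesection{Appendix \Alph{section}}
\def\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Regularity conditions and related results}

Theorem \ref{general} uses R1. Theorem \ref{main} and the corollaries use R1 and R2.

\begin{RC}
Every member of $\cP$ has the form \eqref{eppf} with $\sum_jX_j=1$ almost surely, and all members have the same $\bar M$.
\end{RC}

\begin{RC}
Every member of $\cP$ has $M=\infty$ almost surely.
\end{RC}

We use the following published results.

\begin{itemize}
\item[(F1)] If $A$ is large, the functions $1$ and $x^n$, $n\in A$, span a dense subspace of $C[0,1]$ (M\"untz--Sz\'asz; Rudin, 1987, Theorem 15.26).
\item[(F2)] A partition structure of the form $p(\lambda)=V_{n,k}\prod_i(\lambda_i-1)!$ is a mixture of $p_\theta$ over $\theta\in[0,\infty]$. Here $\theta=0$ is the one-block partition and $\theta=\infty$ is the partition into singletons (Gnedin and Pitman, 2006, Section 4.3 and Theorem 12).
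\item[(F3)] The number of connected components of a real algebraic set is bounded in terms of the number of variables and the degrees of its equations (Milnor, 1964). Projections of semialgebraic sets are semialgebraic, and an infinite semialgebraic set contains an injective continuous semialgebraic curve (Bochnak et al., 1998, Chapter 2).
\item[(F4)] Every set definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ is a finite union of definable analytic cells (van den Dries and Miller, 1994). The definable sets include those given by equations in polynomials and exponentials, and are closed under products and finite intersections. An analytic cell is an analytic submanifold, analytically diffeomorphic to some $\R^e$. The nonempty fibres of an analytic cell in $\R^a\times\R^D$ over points of $\R^a$ are analytic cells.
\end{itemize}

The product of two moment sequences is a moment sequence, whose measure is the image of the product measure under $(x,y)\mapsto xy$. Hence moment ratios are closed under products and quotients. They are also closed under shifts of the index and restriction to larger $n_0$, and they include the positive constants.

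Two more lemmas are needed. The first is a version, for analytic functions and real exponents, of the finiteness theorems for unit equations over function fields. The use of Wronskians in its proof follows Bombieri et al.\ (2001) and Evertse and Zannier (2008).

\begin{lem}\label{unit}
Let $\mathcal W$ be a vector space of dimension at most $D$ of real analytic functions on $\R$ that vanish at $0$. Consider all identities $\sum_ic_ie^{w_i}=1$ with at most $m$ terms, $c_i>0$ and $w_i\in\mathcal W$. The number of functions that occur as some $w_i$ is at most a constant $C$ depending only on $m$ and $D$.
\end{lem}

Call $p$ and $p'$ \emph{tied} if, for some $k_0$, the ratio $p'/p$ equals one constant on all compositions with at least $k_0$ parts. This is an equivalence relation.

\begin{lem}\label{pair}
Let $p,p'$ satisfy R1, put $L=p'/p$, and fix positive integers $g$ and $C$.

(i) Fix $k\leq\bar M$. If $L(\lambda+ge_1)/L(\lambda)$ takes at most $C$ values on $\Lambda_{n,k}$ for each $n$ in a large set, then $L$ is constant on $\Lambda_{n,k}$ for every $n$.

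(ii) Suppose that $\bar M=\infty$ and that $L$ has a constant value $\ell_k(n)$ on each $\Lambda_{n,k}$. Suppose that the numbers
$$\ell_k(n+g)/\ell_k(n),\qquad \ell_{k+1}(n+g)/\ell_k(n),\qquad 1\leq k\leq n,$$
take at most $C$ values for each $n$ in a large set. Then $p$ and $p'$ are tied, or $p$ is an inflated Ewens distribution.
\end{lem}

\noindent These are proved in Appendices C.4 and C.5. Lemma \ref{pair}(ii) uses Theorem \ref{finiteq}, whose proof uses only Lemmas \ref{muntz} and \ref{rigid} and (F2).

\section{Proof of Theorems}

\subsection{Theorems \ref{main}--\ref{general}}

We begin with Theorem \ref{general}. Inflated Ewens distributions have order at most $2$, and a truncated model has order at most $k_0-1$. The union of two models with the same support and orders $d$ and $d'$ has order at most $d+d'+1$. Hence (iii) implies (i), and (i) clearly implies (ii).

Assume (ii), and choose $d$ such that $A=\{n:d_n\leq d\}$ has positive upper density. There is a $g\geq1$ such that
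$$\mathcal N=\{n:\ d_n\leq d,\ d_{n+g}\leq d\}$$
is large. Indeed, a small set has density zero. If these sets were small for all $g\leq g_0$, then all elements of $A$ outside a set of density zero would be followed by a gap longer than $g_0$. The upper density of $A$ would then be at most $1/g_0$, which is false for large $g_0$.

For $n\in\mathcal N$, collect the natural parameters and normalizers in \eqref{order}, at sizes $n$ and $n+g$, into a vector $z_n(p)\in\R^D$ with $D=2d+2$. Applying \eqref{add} $g$ times to $\lambda\in\Lambda_{n,k}$ gives
\begin{align}
\sum_\mu\frac{p(\mu)}{p(\lambda)}=1.\label{gstep}
\end{align}
The sum runs over the ways of adding $g$ individuals in succession, with zero terms omitted. It has at most $(k+g)^g$ terms, one of which is $\mu=\lambda+ge_1$. By \eqref{order}, each term equals $ce^{\langle\tau,z_n(p)\rangle}$, where $c>0$ and $\tau$ do not depend on $p$. For two members with $L=p'/p$,
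\begin{align}
e^{\langle\tau,z_n(p')-z_n(p)\rangle}=L(\mu)/L(\lambda).\label{meaning}
\end{align}

\medskip\noindent\emph{Step 1: samples with a bounded number of species.}
For $k\leq\bar M$, write $p\sim_kp'$ if $p'/p$ is constant on $\Lambda_{n,j}$ for all $n$ and all $j\leq k$. We show that this equivalence relation has finitely many classes.

Take $H$ and $C$ from Lemma \ref{select} with $m=(k+g)^g$, and take any $H+1$ members of $\cP$. For each $n\in\mathcal N$, apply the lemma to the equations \eqref{gstep} for all $\lambda\in\Lambda_n$ with at most $k$ parts. It selects a pair of members. There are finitely many pairs, so one pair is selected for a large set of $n$. By \eqref{meaning} and Lemma \ref{pair}(i), applied for each $j\leq k$, this pair satisfies $p\sim_kp'$. Thus there are at most $H$ classes.

If $\bar M<\infty$, the classes of $\sim_{\bar M}$ are truncated models and (iii) follows. From now on let $\bar M=\infty$.

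\medskip\noindent\emph{Step 2: the relations stabilize.}
The relations $\sim_k$ become finer as $k$ increases. Suppose that they become strictly finer at $d+1$ indices $2\leq k_1<\cdots<k_{d+1}$. For each $i$, choose a pair that is related by $\sim_{k_i-1}$ but not by $\sim_{k_i}$, and let $L_i$ be its likelihood ratio. By Lemma \ref{rigid}, $L_i$ is constant on $\Lambda_{n,k_i}$ only for a small set of $n$. Choose $n\in\mathcal N$, $n\geq k_{d+1}$, outside these $d+1$ small sets.

The functions $1,\log L_1,\ldots,\log L_{d+1}$ are linearly independent on $\Lambda_n$. To see this, take a linear relation and the smallest $i$ for which $\log L_i$ has a nonzero coefficient. On $\Lambda_{n,k_i}$, every $L_j$ with $j>i$ is constant while $L_i$ is not, which is impossible. The independence contradicts $d_n\leq d$.

Hence $\sim_k$ is the same relation for all large $k$. By Step 1, $\cP$ is a finite union of sets in each of which every likelihood ratio has the form $\ell_k(n)$. Fix one such set, remove its inflated Ewens members, and call the remainder $\mathcal C$. It suffices to cover $\mathcal C$ by finitely many truncated models.

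\medskip\noindent\emph{Step 3: all numbers of species at once.}
In \eqref{gstep}, group the terms according to the number $k+i$ of parts of $\mu$, where $0\leq i\leq g$. Within a group, the ratio of two terms does not depend on $p\in\mathcal C$. Choosing a representative $\mu_i$ of each group, we obtain
$$\sum_{i=0}^gc_i\frac{p(\mu_i)}{p(\lambda)}=1\qquad(p\in\mathcal C),$$
with $c_i>0$ independent of $p$. This equation has $g+1$ terms, whatever the value of $k$.

Apply Lemma \ref{select} with $m=g+1$ to these equations for all $\lambda\in\Lambda_n$. As in Step 1, among any $H+1$ members of $\mathcal C$ one pair is selected for a large set of $n$. By \eqref{meaning}, that pair satisfies the hypothesis of Lemma \ref{pair}(ii). Since $\mathcal C$ has no inflated Ewens member, the pair is tied. Thus $\mathcal C$ has at most $H$ classes of mutually tied members.

\medskip\noindent\emph{Step 4: each class is truncated.}
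For a tied pair, let $\kappa$ be the least admissible value of $k_0$, and let $c$ be the corresponding constant. Suppose that there are $d+1$ tied pairs with $2\leq\kappa_1<\cdots<\kappa_{d+1}$. For the $i$th pair, $\log(L_i/c_i)$ vanishes on compositions with at least $\kappa_i$ parts. By the minimality of $\kappa_i$ and Lemma \ref{muntz}(i), its value on $\Lambda_{n,\kappa_i-1}$ is nonzero outside a small set of $n$. Choose $n\in\mathcal N$, $n\geq\kappa_{d+1}$, outside these sets. Evaluation at $k=\kappa_{d+1}$, and then at $k=\kappa_{d+1}-1,\ldots,\kappa_1-1$ in turn, shows that $1$ and the functions $\log(L_i/c_i)$ are linearly independent on $\Lambda_n$. This contradicts $d_n\leq d$. Hence $\kappa$ is bounded, and each class is truncated. This proves (iii).

\medskip
We next prove the last assertion of Theorem \ref{general}. In a truncated model, the conditional law of the sample partition given $\min(K_n,k_0)=j$ is common to all members. The same is then true of the partition of the first $n'$ individuals, for any fixed $n'\leq n$. As $n\to\infty$, the indicator of the conditioning event converges almost surely to that of $\{\min(M,k_0)=j\}$. Passing to the limit gives the assertion.

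Finally, assume R2. An inflated Ewens member must have $\varepsilon=0$. A truncated model has at most one member, by the assertion just proved with $j=k_0$. Theorem \ref{main} follows. \qed

\subsection{Theorem \ref{finiteq}}

The function $q$ is a moment ratio in each part. By Lemma \ref{rigid}, it has a constant value $q_k(n)\in(0,1)$ on each $\Lambda_{n,k}$. Each $q_k(n)=q(n-k+1,1,\ldots,1)$ is a moment ratio in $n$. By Lemma \ref{muntz}(ii), the numbers $q_1(n),\ldots,q_n(n)$ take at most $C$ values for every $n$. Put $\bar q_k=1-q_k$.

We first derive the Gibbs form. This implication is known (De Blasi et al., 2015; Bacallado et al., 2017), and we include a short proof along the lines of Johnson's sufficientness argument. There are positive numbers $\phi_{k,b}(n)$ such that
\begin{align}
p(\lambda,b)=\phi_{k,b}(n)\,p(\lambda),\qquad\lambda\in\Lambda_{n,k},\ b\geq1.\label{append}
\end{align}
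For $b=1$ take $\phi_{k,1}=q_k$. If \eqref{append} holds for $b$, then \eqref{add} gives
\begin{align*}
p(\lambda,b+1)&=\bar q_{k+1}(n+b)p(\lambda,b)-\sum_{i=1}^kp(\lambda+e_i,b)\\
&=\{\bar q_{k+1}(n+b)\phi_{k,b}(n)-\phi_{k,b}(n+1)\bar q_k(n)\}\,p(\lambda),
\end{align*}
which completes the induction.

By \eqref{append} and symmetry, $p(\mu+e_i)/p(\mu)=f_n(\mu_i)$ for $\mu\in\Lambda_{n,3}$, where $f_n$ is a positive function on $\{1,\ldots,n-2\}$. Moreover, $\sum_{i=1}^3f_n(\mu_i)=\bar q_3(n)$. Comparing $\mu=(b+1,1,c)$ with $\mu=(b,2,c)$ shows that $f_n$ has constant increments. For $n\geq4$, write $f_n(b)=f_n(1)\{1+(b-1)\beta_n\}$. For $a+b+c=n$, \eqref{append} gives
\begin{align}
\frac{p(a+1,b)}{p(a,b+1)}=\frac{p(a+1,b,c)}{p(a,b+1,c)}=\frac{1+(a-1)\beta_n}{1+(b-1)\beta_n}.\label{move}
\end{align}
The choice $(a,b)=(2,1)$ shows that $\beta_n=\beta$ does not depend on $n$, and positivity gives $\beta\geq0$. By \eqref{append}, the ratio \eqref{move} is unchanged when any further parts are appended. Define $W_1=1$ and $W_{b+1}=\{1+(b-1)\beta\}W_b$. Then $p(\lambda)/\prod_iW_{\lambda_i}$ is unchanged when a unit is moved between two parts. Therefore
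$$p(\lambda)=V_{n,k}\prod_{i=1}^kW_{\lambda_i}.$$

We now use the bound $C$. With $\gamma_{n,k}=k+(n-k)\beta$, we have
$$q_k(n)=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad \bar q_k(n)=\frac{\gamma_{n,k}V_{n+1,k}}{V_{n,k}},$$
and hence
$$\frac{q_k(n)\,\bar q_{k+1}(n+1)}{\bar q_k(n)\,q_k(n+1)}=\frac{\gamma_{n+1,k+1}}{\gamma_{n,k}}=1+\frac1{\gamma_{n,k}}.$$
As $k$ runs from $1$ to $n$, the left side takes at most $C^3$ values. The right side takes $n$ values unless $\beta=1$. Thus $\beta=1$ and $W_b=(b-1)!$.

By (F2), $p$ is a mixture of $p_\theta$ with some mixing law $\pi$ on $[0,\infty]$. There is no mass at $\infty$, because in a proper population the species of the first individual recurs almost surely. For $2\leq k\leq n$,
$$\frac{nq_k(n)}{\bar q_k(n)}=\frac{V_{n+1,k+1}}{V_{n+1,k}},\qquad V_{n+1,k}=\int_{(0,\infty)}\frac{\theta^k}{\theta^{[n+1]}}\,\pi(d\theta)>0.$$
By the Cauchy--Schwarz inequality, this ratio is strictly increasing in $k$ unless the restriction of $\pi$ to $(0,\infty)$ is a single atom. Strict increase contradicts the bound $C$ when $n>C+1$. Hence $p$ is an inflated Ewens distribution. \qed

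\subsection{Corollaries \ref{connected}--\ref{risk}}

For Corollary \ref{connected}, suppose that some set $\{n:d_n\leq d\}$ has positive upper density. By Theorem \ref{main}, there are finitely many non-Ewens members. The set of $\vartheta$ giving any one of them is closed. The set of $\vartheta$ giving an Ewens distribution is also closed, since it is defined by $p^\vartheta=p_{\theta(\vartheta)}$ with
$$\theta(\vartheta)=p^\vartheta(1,1)/p^\vartheta(2).$$
These finitely many closed sets partition the connected space $\Theta$, so one of them is $\Theta$. As the model is not constant, it is the Ewens set.

For Corollary \ref{efficient}, let $T$ be efficient at size $n$, and let $s=\nabla_\vartheta\log p^\vartheta$ be the score. The vector $T-\eta-\dot\eta I_n^{-1}s$ has mean zero and covariance $\operatorname{Cov}(T)-\dot\eta I_n^{-1}\dot\eta^\top=0$. All sample points have positive probability, so
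\begin{align}
s=I_n\dot\eta^{-1}(T-\eta).\label{score}
\end{align}
Integration along a path in $\Theta$ puts every log-likelihood ratio in the span of $1,T_1,\ldots,T_r$. This is the standard argument for equality in the Cram\'er--Rao bound (see Wijsman, 1973). It gives $d_n\leq r$. The model is not constant, since $I_n$ is nonsingular. By Corollary \ref{connected}, $p^\vartheta=p_{\theta(\vartheta)}$, and therefore $s=(K_n-E[K_n])\nabla\log\theta(\vartheta)$. Thus $I_n$ has rank at most one, which forces $r=1$. By \eqref{score}, $T$ is affine in $K_n$.

For Corollary \ref{risk}, suppose that the set has positive upper density. By Corollary \ref{efficient}, the model is Ewens, and for some $n\geq3$, $i$ and $N$,
$$R_i(\theta)=aE[K_n]+b=a\sum_{j=0}^{n-1}\frac{\theta}{\theta+j}+b,\qquad a\neq0,$$
on an interval of $\theta$. This is then an identity of rational functions. The right side has simple poles at $-1$ and $-2$, with residues $-a$ and $-2a$ of the same sign. It therefore has a zero in $(-2,-1)$. The function \eqref{Ri} has no such zero. \qed

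\subsection{Theorem \ref{labelled}}

If $X'$ is a rescaling of $X$, then $\log(p'/p)=\sum_i\lambda_i\log u_i$. Hence a finite union of rescaling classes has bounded order.

Conversely, let $d_n\leq d$ for all $n$. The addition rule is now $\sum_{i=1}^Jp(\lambda+e_i)/p(\lambda)=1$. Apply Lemma \ref{select} with $m=J$ and $D=2d+2$, as in Step 1 of Appendix B.1. Among any $H+1$ members there is a pair, with likelihood ratio $L$, such that each $L(\lambda+e_i)/L(\lambda)$ takes at most $C$ values on $\{|\lambda|=n\}$ for a large set of $n$. Since the cell probabilities are positive, Lemma \ref{rigid} applies after each count is shifted by one. It gives $L(\lambda+e_i)/L(\lambda)=f_i(|\lambda|)$.

Adding $e_i$ and $e_j$ in either order gives $f_i(n)f_j(n+1)=f_j(n)f_i(n+1)$. Hence $f_i(n)=u_i\rho_n$, with $u_i>0$ and $\rho_0=1$. Put $Y=\sum_iu_iX_i$. The addition rule for $p'$ becomes
$$\rho_nE[YX^\lambda]=E[X^\lambda],\qquad|\lambda|=n.$$
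Summing with multinomial coefficients gives $\rho_nE[Y]=1$, so $E[Y]=1$ and $\rho_n=1$. The case $n=1$ then gives $E[Y^2]=E[Y]=1$, so $Y=1$ almost surely. Also $p'(\lambda)=u^\lambda p(\lambda)$. Moments determine laws on the simplex, so $X'$ is a rescaling of $X$. Rescaling is an equivalence relation, and we have shown that it has at most $H$ classes.

If the covariance matrix of $X$ has rank $J-1$, its kernel is spanned by $(1,\ldots,1)$. Then $Y=1$ forces every $u_i=1$, and each class has one member. \qed

\section{Proof of Lemmas}

\subsection{Lemma \ref{muntz}}

For (i), restrict both ratios to their common range $n\geq n_0$ and cross-multiply. The difference of the two products is $\int x^{n-n_0}\sigma(dx)$ for a finite signed measure $\sigma$ on $(0,1]$. It vanishes for a large set of $n>n_0$. Add an atom at $0$ so that $\sigma$ has total mass zero; this does not change those integrals. By (F1), the resulting measure is zero. Hence $\sigma=0$, and the ratios agree for all $n\geq n_0$.

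For (ii), suppose that there are $C+1$ pairwise inequivalent members. By (i), their values are distinct for all sufficiently large $n$ outside a small set. This contradicts the hypothesis. \qed

\subsection{Lemma \ref{rigid}}

The case $k=1$ is trivial. Any two elements of $\Lambda_{n,k}$ are joined by moves that change two parts and preserve their sum. Fixing the other parts only shifts the large set, so it suffices to treat $k=2$.

Consider the moment ratios
$$G_a(n)=f(a,n-a)\quad(n>a),\qquad F_b(n)=f(n-b,b)\quad(n>b).$$
By Lemma \ref{muntz}(ii), the $G_a$ fall into at most $C$ equivalence classes. The indices $a$ of one of these classes form a large set $A$. Let $a_0=\min A$. For every $b\geq1$ and every $a\in A$,
$$F_b(a+b)=f(a,b)=G_a(a+b)=G_{a_0}(a+b).$$
The set $A+b$ is large, so $F_b$ is equivalent to $G_{a_0}$. Thus all the $F_b$ are equivalent. This says that $f(n-b,b)=f(n-b',b')$ whenever $b,b'<n$. \qed

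\subsection{Lemma \ref{select}}

By splitting terms, we may assume that every equation has exactly $m$ terms. Write it as $F_\beta(z)=0$, where $\beta$ lists its coefficients and exponents. We first show that the set of common solutions is a union of at most $H$ analytic cells, with $H$ depending only on $m$ and $D$.

Define collections $\mathcal F_0,\mathcal F_1,\ldots$ of analytic cells in $\R^D$, each consisting of the nonempty fibres of finitely many definable analytic cells. Start with $\mathcal F_0=\{\R^D\}$. If $\mathcal F_j$ consists of the fibres of the cells $E_1,\ldots,E_t$, use (F4) to decompose each definable set
$$\{(\gamma,\beta,z):\ (\gamma,z)\in E_l,\ F_\beta(z)=0\}$$
into finitely many analytic cells. Let $\mathcal F_{j+1}$ consist of their nonempty fibres over $(\gamma,\beta)$. There is then a number $b_j\geq1$ such that, for every $Z\in\mathcal F_j$ and every $\beta$, the set $Z\cap\{F_\beta=0\}$ is a union of at most $b_j$ members of $\mathcal F_{j+1}$. The construction involves only $m$ and $D$.

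Now take the given collection of equations and start from the cell $\R^D$. If all equations hold on a current cell $Z$, keep it. Otherwise, choose an equation that fails somewhere on $Z$, and replace $Z$ by the cells making up $Z\cap\{F_\beta=0\}$. The function $F_\beta$ is analytic and not identically zero on the connected manifold $Z$. Hence the new cells, if any, have smaller dimension. The procedure stops after at most $D+1$ rounds. It leaves at most $H=b_0\cdots b_D$ cells, whose union is the set of common solutions.

Among $H+1$ solutions, two, say $z$ and $z'$, lie in the same cell. There is an analytic curve $z(t)$, $t\in\R$, in that cell with $z(0)=z$ and $z(1)=z'$. The functions
$$w_\tau(t)=\langle\tau,z(t)-z\rangle,\qquad\tau\in\R^D,$$
form a space as in Lemma \ref{unit}. Along the curve, \eqref{expeq} reads $\sum_ic_ie^{\langle\tau_i,z\rangle}e^{w_{\tau_i}}=1$. By Lemma \ref{unit}, at most $C$ distinct functions $w_\tau$ occur in the collection. Evaluation at $t=1$ completes the proof. \qed

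\subsection{Lemma \ref{unit}}

Call a finite list of functions a \emph{circuit} if it is linearly dependent and every proper sublist is independent. For $1\leq r\leq m$, let $Y_r$ be the set of $(w_1,\ldots,w_r)\in\mathcal W^r$ for which $1,e^{w_1},\ldots,e^{w_r}$ is a circuit. We first bound $\#Y_r$ in terms of $r$ and $D$.

Write the $j$th derivative of $e^w$ as $B_j(w)e^w$. For fixed $t$, $B_j(w)(t)$ is a polynomial of degree at most $j$ in the coordinates of $w$. Analytic functions on $\R$ are linearly dependent if and only if their Wronskian vanishes identically. Thus the dependence of a given sublist of $1,e^{w_1},\ldots,e^{w_r}$ is expressed by the vanishing of a set of polynomials, one for each $t$, of degree at most $r(r+1)/2$. Taking the sum of squares of a basis of their span replaces them by one polynomial of degree at most $r(r+1)$. Therefore
$$Y_r=\{Q=0,\ Q_0Q_1\cdots Q_r\neq0\}$$
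for polynomials of bounded degree in at most $rD$ variables. This set is homeomorphic to the algebraic set $\{Q=0,\ yQ_0\cdots Q_r=1\}$. By (F3), its number of components is bounded in terms of $r$ and $D$. It remains to show that $Y_r$ is finite.

Suppose not. By (F3), it contains an injective continuous semialgebraic curve $s\mapsto(w_1^s,\ldots,w_r^s)$, $|s|<1$. For each $s$ we have $\sum_ic_i(s)e^{w_i^s}=1$ with all $c_i(s)\neq0$. Put $y_i(s,t)=c_i(s)e^{w_i^s(t)}$. Differentiation in $t$ gives
$$\sum_{i=1}^rB_j(w_i^s)(t)\,y_i(s,t)=1\{j=0\},\qquad0\leq j<r.$$
Up to a positive factor, the determinant of this system is the Wronskian of the independent functions $e^{w_i^s}$. At $s=0$ it is therefore nonzero for a dense set of $t$. For each such $t$, Cramer's rule shows that $y_i(s,t)$ is a semialgebraic function of $s$ near $0$.

The space $\mathcal W$ contains no nonzero constant. We can therefore choose $t_0,\ldots,t_D$ in the dense set so that the numbers $w(t_l)-w(t_0)$ determine $w\in\mathcal W$. On a neighbourhood of $s=0$, both
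$$f_{il}(s)=w_i^s(t_l)-w_i^s(t_0)\qquad\text{and}\qquad e^{f_{il}(s)}=y_i(s,t_l)/y_i(s,t_0)$$
are continuous and semialgebraic. As the curve is injective, some $f_{il}$ is not constant there. The graph of the exponential function over a nondegenerate interval is then semialgebraic. This is false, because the exponential function is transcendental. The bound on $\#Y_r$ follows.

Now consider an identity $\sum_{i\geq1}c_ie^{w_i}=1$ as in the lemma, and put $w_0=0$. Join two indices $i,j\geq0$ if $e^{w_i}$ and $e^{w_j}$ belong to a common circuit in the list $e^{w_0},e^{w_1},\ldots$. Dividing that circuit by $e^{w_j}$ shows that $w_i-w_j$ is a coordinate of a point of some $Y_r$ with $r\leq m$.

Let $A$ be the connected component of the index $0$. Every linear relation is a sum of relations supported on circuits, and every circuit lies within $A$ or within its complement. Hence $\sum_{i\notin A}c_ie^{w_i}=0$. Since the $c_i$ are positive, $A$ contains all indices. Each $w_i$ is therefore a sum of at most $m$ coordinates of points of $Y_1,\ldots,Y_m$. This gives the required bound. \qed

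\subsection{Lemma \ref{pair}}

For (i), Lemma \ref{rigid} gives $L(\lambda+ge_1)=f(|\lambda|)L(\lambda)$ for some function $f$ and all $\lambda$ with $k$ parts. By symmetry, the same identity holds with any $e_i$ in place of $e_1$. Every $\lambda$ is reached by such steps from the element of $\{1,\ldots,g\}^k$ congruent to it modulo $g$. Thus $L(\lambda)$ is determined by that element and $|\lambda|$, and $L$ takes at most $g^k$ values on each $\Lambda_{n,k}$. A second application of Lemma \ref{rigid} proves (i).

For (ii), each $\ell_k(n)=L(n-k+1,1,\ldots,1)$ is a moment ratio on $n\geq k$. Put
$$u_k(n)=\frac{\ell_k(n+1)}{\ell_k(n)},\qquad v_k(n)=\frac{\ell_{k+1}(n+1)}{\ell_k(n)}.$$
With $q$ computed under $p$, the addition rule for $p'$ is
\begin{align}
\{1-q(\lambda)\}u_k(n)+q(\lambda)v_k(n)=1,\qquad\lambda\in\Lambda_{n,k}.\label{two}
\end{align}

Suppose first that $u_k$ and $v_k$ are equivalent for some $k$. By \eqref{two}, both are identically one. Then $\ell_k$ and $\ell_{k+1}$ equal the same constant. In particular $u_{k+1}=1$, and \eqref{two} gives $v_{k+1}=1$ because $q>0$. By induction, $p$ and $p'$ are tied.

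Otherwise, for each $k$ we have $u_k(n)\neq v_k(n)$ outside a small set of $n$. For such $n$,
\begin{align}
q(\lambda)=\frac{1-u_k(n)}{v_k(n)-u_k(n)},\qquad\lambda\in\Lambda_{n,k}.\label{solve}
\end{align}
By Lemma \ref{rigid}, $q$ has a constant value $q_k(n)$ on every $\Lambda_{n,k}$.

By the hypothesis and Lemma \ref{muntz}(ii), the indices $k$ can be divided into at most $C^2$ groups with the following property. Within a group, the ratios $\ell_k(n+g)/\ell_k(n)$ are equivalent, and so are the ratios $\ell_{k+1}(n+g)/\ell_k(n)$. Let $k$ and $k'$ belong to one group. By the first equivalence, $\ell_k/\ell_{k'}$ has period $g$. It is constant on an arithmetic progression, and hence constant by Lemma \ref{muntz}(i). By the second equivalence and Lemma \ref{muntz}(i), $\ell_{k+1}/\ell_{k'+1}$ equals the same constant. Therefore $u_k=u_{k'}$ and $v_k=v_{k'}$ wherever both are defined.

It follows from \eqref{solve} and Lemma \ref{muntz}(i) that $q_k$ and $q_{k'}$ are equivalent. Thus $q$ takes at most $C^2$ values on every $\Lambda_n$. By Theorem \ref{finiteq}, $p$ is an inflated Ewens distribution. \qed

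\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albuquerque, R. R., Mac\^edo, A. M. S. and Ospina, R. (2026). Allelic partitions of $\Lambda$-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.

Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. \emph{Statist. Sci.} 32, 487--500.

Bethlehem, J. G., Keller, W. J. and Pannekoek, J. (1990). Disclosure control of microdata. \emph{J. Amer. Statist. Assoc.} 85, 38--45.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Bombieri, E., Mueller, J. and Zannier, U. (2001). Equations in one variable over function fields. \emph{Acta Arith.} 99, 27--39.

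De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Pr\"unster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 37, 212--229.

Evertse, J.-H. and Zannier, U. (2008). Linear equations with unknowns from a multiplicative group in a function field. \emph{Acta Arith.} 133, 159--170. arXiv:math/0401231.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. \emph{Theoret. Popul. Biol.} 3, 87--112.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138, 5674--5685. arXiv:math/0412494.

Hirose, M. Y. and Mano, S. (2021). Asymptotic moments matching to uniformly minimum variance unbiased estimation under Ewens sampling formula. arXiv:2105.11067.

Hoshino, N. (2001). Applying Pitman's sampling formula to microdata disclosure risk assessment. \emph{J. Official Statist.} 17, 499--520.

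Kerov, S. (2006). Coherent random allocations, and the Ewens--Pitman formula. \emph{J. Math. Sci.} 138, 5699--5710.

Kingman, J. F. C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} (2) 18, 374--380.

Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15, 275--280.

Nacu, \c{S}. (2006). Increments of random partitions. \emph{Combin. Probab. Comput.} 15, 589--595. arXiv:math/0310091.

Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probab. Theory Related Fields} 102, 145--158.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Shalizi, C. R. and Rinaldo, A. (2013). Consistency under sampling of exponential random graph models. \emph{Ann. Statist.} 41, 508--535.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 19--56.

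Wijsman, R. A. (1973). On the attainment of the Cram\'er--Rao lower bound. \emph{Ann. Statist.} 1, 538--542.

\endgroup
\end{document}
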